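\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pmin}{\pi^*_{\min}}
\newcommand{\pmax}{\pi^*_{\max}}

\title{A Short Analysis of the Spectral Estimator for the Rasch Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rasch model describes the binary responses of $n$ users to $m$ items through one parameter per user and one per item. Nguyen and Zhang (2022) estimate the item parameters from the stationary distribution of a Markov chain on the items, and they prove finite-sample $\ell_2$ guarantees by eigenvector perturbation. In this paper, we give a \emph{short, elementary proof} of their guarantees. Testing the stationarity equation against one vector writes the relevant noise term as a sum of nonnegative terms, and this bounds the parameter error directly. The proof uses no spectral gap, operator norm or covering argument. If each response is observed with probability $p$ and $np^2\gtrsim\log m$, it gives squared error $O\big(\frac{m}{np}+\frac{1}{np^2}\big)$. Both upper bounds of Nguyen and Zhang follow, with their stated failure probabilities and with smaller constants.
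\end{abstract}

\section{Introduction}

Item response theory seeks to measure hidden traits, such as the difficulty of an exam question, from the answers that people give. Its basic model is due to Rasch \cite{rasch}. User $l$ has an ability $\theta^*_l$, item $i$ has a difficulty $\beta^*_i$, and the responses $X_{li}\in\{0,1\}$ are independent with
\begin{equation}\label{eqn:rasch}
\Prob(X_{li}=1)=\frac{e^{\theta^*_l}}{e^{\theta^*_l}+e^{\beta^*_i}}\,.
\end{equation}
The task is to estimate $\beta^*$. Every new user brings a new unknown, and for this reason joint maximum likelihood is inconsistent when the number of items is fixed \cite{ghosh}.

The spectral estimator of Nguyen and Zhang \cite{nz22} avoids the user parameters. It builds a Markov chain from the counts of users who answer one item positively and another negatively, and it returns the centered logarithm of the stationary distribution. Suppose that each response is observed with probability $p$ and that $np^2\gtrsim\log m$. Their main theorem \cite[Theorem 3.1]{nz22} bounds the $\ell_2$ error by a constant times $\sqrt{\max\{m,\log(np^2)\}/(np^2)}$. A companion result \cite[Theorem 3.3]{nz22} gives the optimal rate $\sqrt{m/(np)}$ when also $mp\gtrsim\log n$.

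Their proof follows the \emph{perturbation approach} developed for spectral ranking \cite{nos,cfmw}. One introduces an idealized reversible chain, bounds its spectral gap by comparison with a third chain, and shows that the empirical chain is close to the idealized one in operator norm. A perturbation inequality then bounds the error of the stationary distribution by a noise term, which is controlled over a net. A last step transfers the bound to the logarithmic scale.

\medskip\noindent
\textbf{Our Contributions:} We work with the empirical chain alone, and on the logarithmic scale from the start.
\begin{itemize}
\item In Lemma \ref{lem:det}, we prove in a few lines a \emph{deterministic inequality} for the parameter error. It holds for every chain with positive off-diagonal entries, and it replaces the whole perturbation argument.
\item In Section \ref{sect:analysis}, we state \emph{one error bound for all regimes of $m$} (Theorem \ref{thm:main}). The two theorems of \cite{nz22} are special cases (Corollaries \ref{coro:general} and \ref{coro:growing}). The bound also shows that $mp\ge1$ suffices for the optimal rate, and that the truncation step of the estimator can be omitted.
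\item In Appendix \ref{sect:proofs}, we give the complete proof. Beyond elementary probability, it relies only on the bounded differences inequality, which \cite{nz22} uses as well.
\end{itemize}

\subsection{Notations and Problem Formulation}

We keep the setting of \cite{nz22}. There are $n$ users and $m\ge2$ items. The parameters lie in fixed intervals, $\theta^*_l\in[\theta^*_{\min},\theta^*_{\max}]$ and $\beta^*_i\in[\beta^*_{\min},\beta^*_{\max}]$, and $\sum_i\beta^*_i=0$. We regard $X_{li}$ as drawn from (\ref{eqn:rasch}) for every pair $(l,i)$, but observed only if the assignment matrix $A\in\{0,1\}^{n\times m}$ has $A_{li}=1$. Put
\[
\kappa=\beta^*_{\max}-\beta^*_{\min},\qquad
\gamma=\min_{l,\;i\ne j}\E[X_{li}(1-X_{lj})],\qquad
\pi^*_i=\frac{e^{\beta^*_i}}{\sum_k e^{\beta^*_k}}\,.
\]
The number $\gamma\le 1$ is bounded below by a positive constant that depends only on the two intervals. The extreme entries of $\pi^*$ satisfy $\pmax/\pmin\le e^{\kappa}$ and $e^{-\kappa}\le m\pmin\le1$. Sums over $i,j$ or $i\ne j$ run over ordered pairs, and logarithms are natural.

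\section{The Spectral Estimator}\label{sect:algorithm}

We recall Algorithm 1 of \cite{nz22}. It reads the data through the counts
\[
Y_{ij}=\sum_{l=1}^n A_{li}A_{lj}X_{li}(1-X_{lj})\,,
\]
which vanish for $i=j$, and it has three steps.
\begin{enumerate}
\item Form the transition matrix $P$ with $P_{ij}=Y_{ij}/d$ for $i\ne j$ and $P_{ii}=1-\sum_{j}Y_{ij}/d$. Here $d>0$ is any number that makes the diagonal nonnegative.
\item Find the stationary distribution $\pi$ of $P$.
\item Set $\bar\beta_i=\log\max\{\pi_i,\tau\}$ and return $\beta=\bar\beta-\big(\frac1m\sum_i\bar\beta_i\big)\one$.
\end{enumerate}
Nguyen and Zhang truncate at $\tau=e^{-\kappa}/m$. Our results hold for every $\tau\in[0,e^{-\kappa}/m]$.

Let $Y_{\min}=\min_{i\ne j}Y_{ij}$. If $Y_{\min}>0$, then $P$ is irreducible, so $\pi$ is unique and positive and $\beta$ is well defined. Stationarity says that $\pi^\top(P-I)v=0$ for every $v$, that is,
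\begin{equation}\label{eqn:stationary}
\sum_{i,j}\pi_iY_{ij}(v_j-v_i)=0\qquad\forall v\in\R^m.
\end{equation}
Putting $\pi^*$ in place of $\pi$ defines the \emph{residual} $r=d\,(P-I)^\top\pi^*$:
\begin{equation}\label{eqn:residual}
\sum_{i,j}\pi^*_iY_{ij}(v_j-v_i)=\ip{r}{v}\qquad\forall v\in\R^m.
\end{equation}
Under the Rasch model $r$ has mean zero, whatever the user parameters are. The analysis shows that $r$ is small, and that a small residual forces $\beta$ to be near $\beta^*$.

\section{Theoretical Analysis}\label{sect:analysis}

Section \ref{sect:guarantees} states our error bound and derives the guarantees of \cite{nz22} from it. Section \ref{sect:comparison} compares the two proofs.

\subsection{Finite Sample Error Guarantees}\label{sect:guarantees}

\textbf{Sampling Model:} As in \cite{nz22}, the entries of $A$ are independent Bernoulli variables with mean $p\in(0,1]$, and they are independent of the responses.

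\begin{theorem}\label{thm:main}
Assume $np^2\ge42\gamma^{-1}\log m$ and let $t\ge0$. With probability at least $1-e^{-t}-e^{-\gamma np^2/14}$, the chain $P$ is irreducible and
\[
\norm{\beta-\beta^*}\le\frac{4e^{\kappa}}{\gamma}\sqrt{(m+2t)\Big(\frac1{np}+\frac1{mnp^2}\Big)}\,.
\]
\end{theorem}

The proof is in Appendix \ref{sect:proofs}, and its main step is the following. Let $x_i=\log(\pi_i/\pi^*_i)$ and $\phi(z)=e^z-1-z$. Take $v_i=e^{-x_i}$ in (\ref{eqn:stationary}), take $v=x$ in (\ref{eqn:residual}), and add the two equations. The result is
\[
\ip{r}{x}=\sum_{i,j}\pi^*_iY_{ij}\,\phi(x_i-x_j)\,.
\]
Since $\phi\ge0$, we may lower every count on the right to $Y_{\min}$. The remaining sum can be evaluated, and it yields
\[
\norm{\beta-\beta^*}\le\frac{\norm{r}}{m\pmin Y_{\min}}\,.
\]
What is left is to bound the norm of one mean-zero vector from above and the counts from below.

Two choices of $t$ now give the theorems of \cite{nz22}. The first covers every $m$.

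\begin{corollary}[{\cite[Theorem 3.1]{nz22}}]\label{coro:general}
If $np^2\ge42\gamma^{-1}\log m$, then
\[
\norm{\beta-\beta^*}\le\frac{25e^{\kappa}}{\gamma}\sqrt{\frac{\max\{m,\log(np^2)\}}{np^2}}
\]
with probability at least $1-\min\{e^{-12m},(np^2)^{-12}\}-e^{-\gamma np^2/14}$.
\end{corollary}

\begin{proof}
Let $M=\max\{m,\log(np^2)\}$ and $t=12M$. Then $m+2t\le25M$ and $\frac1{np}+\frac1{mnp^2}\le\frac{3}{2np^2}$. Finally, $4\sqrt{75/2}<25$.
\end{proof}

For fixed $m$ and $p$, both the error bound and the failure probability tend to zero as $n\to\infty$, so the estimator is consistent. The second choice of $t$ gives the optimal rate once users see at least one item on average.

\begin{corollary}[{contains \cite[Theorem 3.3]{nz22}}]\label{coro:growing}
If $np^2\ge42\gamma^{-1}\log m$ and $mp\ge1$, then
\[
\norm{\beta-\beta^*}\le\frac{29e^{\kappa}}{\gamma}\sqrt{\frac{m}{np}}
\]
with probability at least $1-e^{-12m}-e^{-\gamma np^2/14}$. If $mp\ge1$ is replaced by $mp\ge\log n$, the same bound holds with probability at least $1-n^{-12}-e^{-\gamma np^2/14}$.
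\end{corollary}

\begin{proof}
Take $t=12m$, and use $\frac1{mnp^2}\le\frac1{np}$ and $4\sqrt{50}<29$. For the last claim, note that $n\ge np^2\ge42\log2>e$. Thus $mp\ge\log n$ gives both $mp\ge1$ and $e^{-12m}\le n^{-12}$.
\end{proof}

These corollaries also imply the explicit versions in the appendix of \cite{nz22}. Those assume $np^2\ge4320\,e^{4\kappa}\gamma^{-2}\log m$ and have leading constants above $55e^{4\kappa}/\gamma$. Their failure probabilities contain the term $\exp\{-\gamma^2np^2/(1440e^{4\kappa})\}$, which exceeds $e^{-\gamma np^2/14}$. Our bounds hold as well for the accelerated estimator \cite[Algorithm 2]{nz22}, because its rescaled stationary distribution solves the same equation (\ref{eqn:stationary}).

\subsection{Comparison with the Perturbation Proof}\label{sect:comparison}

The proof in \cite{nz22} has nine lemmas, a corollary and an intermediate theorem. Ours has three lemmas. Table \ref{tbl:comparison} shows what becomes of each step.

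\begin{table}[ht]
\centering
\begin{tabular}{p{0.49\textwidth}p{0.41\textwidth}}
\toprule
Proof in \cite{nz22} & This paper\\
\midrule
Eigenvector perturbation inequality & One identity (Lemma \ref{lem:det})\\
Comparison theorem and two spectral gap bounds & Not needed\\
Operator norm bound on the matrix error & Not needed\\
Lipschitz bound to pass from $\pi$ to $\log\pi$ & Not needed\\
Bounded differences and a net, once per regime & Bounded differences and a Gaussian integral, once (Lemma \ref{lem:residual})\\
Two lemmas on the sampling pattern & Two one-sided tails (Lemma \ref{lem:counts})\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tbl:comparison}
\end{table}

Most of the saving has a single cause. The perturbation inequality divides by a spectral gap \emph{minus} a matrix error, so both must be estimated before it says anything. The denominator in Lemma \ref{lem:det} involves no subtraction. The numerators agree: $r/d$ is the projected error term of \cite{nz22}.

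\section{Related Works}

The estimator and the two guarantees reproved here are due to Nguyen and Zhang \cite{nz22}, and theirs is the only earlier proof of these statements that we know. It builds on the analyses of Rank Centrality by Negahban, Oh and Shah \cite{nos}, by Chen, Fan, Ma and Wang \cite{cfmw}, and by Chen, Gao and Zhang \cite{cgz}. Nguyen and Zhang later extended the method to the partial credit model \cite{nz24}. They also proved a minimax lower bound of order $m/(np)$ for the squared error and, again by Markov chain perturbation, entrywise upper bounds \cite{nz23}.

Yang and Ma \cite{ym24} split each user's responses into disjoint random pairs, which produces independent comparisons, and then apply maximum likelihood. In \cite{ym26} they analyze Rank Centrality on general graphs by a level-set argument and combine it with the same pairing. These entrywise results reach sampling rates well below $np^2\asymp\log m$, which we do not treat. They concern different estimators, so they do not imply the theorems of \cite{nz22}.

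Our ingredients have known origins. Identity (\ref{eqn:identity}) below is the classical formula for entropy dissipation in a Markov chain that need not be reversible; see \cite{hpst,hms} for recent treatments. Indeed, if the continuous-time chain with rates $Y_{ij}$ is started from $\pi^*$, its relative entropy with respect to $\pi$ initially decreases at rate $\ip{r}{x}$. Lowering each rate to $Y_{\min}$ is the simplest case of the comparison idea of Diaconis and Saloff-Coste \cite{ds}. Following a quadratic lower bound with Cauchy--Schwarz is familiar from the analysis of maximum likelihood. In Lemma \ref{lem:residual}, the bounded differences calculation is that of \cite{nz22}, except that we keep each user's number of responses inside the sum. The Gaussian integral is a standard device, used for example by Hsu, Kakade and Zhang \cite{hkz}. Our contribution is the use of entropy dissipation to bound the error of a spectral estimator, in the form of Lemma \ref{lem:det}, which we have not seen elsewhere.

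\section{Conclusion}

The $\ell_2$ guarantees for the spectral estimator follow from one identity and two standard concentration estimates. Lemma \ref{lem:det} makes no use of the distribution of the responses, so it is available for other estimators defined by a stationary distribution. It does require every count $Y_{ij}$ with $i\ne j$ to be positive. Identity (\ref{eqn:identity}) needs only irreducibility, and it would be interesting to use it in sparser regimes.

\begin{thebibliography}{99}

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{cgz} P. Chen, C. Gao and A. Y. Zhang. Partial recovery for top-$k$ ranking: optimality of MLE and suboptimality of the spectral method. \emph{Annals of Statistics}, 50(3):1618--1652, 2022.

\bibitem{cfmw} Y. Chen, J. Fan, C. Ma and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Annals of Statistics}, 47(4):2204--2235, 2019.

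\bibitem{ds} P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. \emph{Annals of Applied Probability}, 3(3):696--730, 1993.

\bibitem{ghosh} M. Ghosh. Inconsistent maximum likelihood estimators for the Rasch model. \emph{Statistics \& Probability Letters}, 23(2):165--170, 1995.

\bibitem{hpst} B. Hilder, M. A. Peletier, U. Sharma and O. Tse. An inequality connecting entropy distance, Fisher information and large deviations. arXiv:1812.04358, 2018.

\bibitem{hms} B. Hilder, P. van Meurs and U. Sharma. Non-equilibrium functional inequalities for finite Markov chains. arXiv:2602.17579, 2026.

\bibitem{hkz} D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem{mcd} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

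\bibitem{nos} S. Negahban, S. Oh and D. Shah. Rank Centrality: ranking from pairwise comparisons. \emph{Operations Research}, 65(1):266--287, 2017.

\bibitem{nz22} D. Nguyen and A. Y. Zhang. A spectral approach to item response theory. In \emph{NeurIPS}, 2022. arXiv:2210.04317.

\bibitem{nz23} D. Nguyen and A. Y. Zhang. Optimal and private learning from human response data. In \emph{AISTATS}, 2023. arXiv:2303.06234.

\bibitem{nz24} D. Nguyen and A. Y. Zhang. Novel spectral algorithms for the partial credit model. In \emph{ICML}, PMLR 235:37840--37878, 2024.

\bibitem{rasch} G. Rasch. \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. Danish Institute for Educational Research, 1960.

\bibitem{ym24} Y. Yang and C. Ma. Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989, 2024.

\bibitem{ym26} Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

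\end{thebibliography}

\appendix

\section{Proofs of Upper Bounds}\label{sect:proofs}

\textbf{Proofs overview:} Lemma \ref{lem:det} bounds the error by the residual and is deterministic. Lemma \ref{lem:residual} bounds the residual for a fixed assignment. The sampling model enters only in Lemma \ref{lem:counts}, which bounds the two counts that appear in the first two lemmas.

\subsection{Preliminaries}

Let $k_l=\sum_iA_{li}$ be the number of items shown to user $l$, and define
\[
T_{ij}=\sum_{l=1}^nA_{li}A_{lj}(k_l-1),\qquad T_{\max}=\max_{i\ne j}T_{ij}\,.
\]
We use the bounded differences inequality in its exponential form (\cite{mcd}; see also the proof of Theorem 6.2 in \cite{blm}). Let $f$ be a real function of finitely many independent $\{0,1\}$-valued variables, and suppose that flipping the $a$-th variable always changes $f$ by at most $c_a$ in absolute value. Then
\begin{equation}\label{eqn:bd}
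\E\,e^{f-\E f}\le\exp\Big(\frac18\sum_ac_a^2\Big)\,.
\end{equation}

\subsection{Bounding the error by the residual}

\begin{lemma}\label{lem:det}
If $Y_{\min}>0$, then $\displaystyle\norm{\beta-\beta^*}\le\frac{\norm{r}}{m\pmin Y_{\min}}$.
\end{lemma}

\begin{proof}
Let $x_i=\log(\pi_i/\pi^*_i)$ and $\phi(z)=e^z-1-z$. We have $\phi\ge0$, $\phi(0)=0$ and $\phi(z)+\phi(-z)=2\cosh z-2\ge z^2$.

With $v_i=e^{-x_i}$, equation (\ref{eqn:stationary}) reads $\sum_{i,j}\pi^*_iY_{ij}(e^{x_i-x_j}-1)=0$. Adding (\ref{eqn:residual}) with $v=x$ gives
\begin{equation}\label{eqn:identity}
\ip{r}{x}=\sum_{i,j}\pi^*_iY_{ij}\,\phi(x_i-x_j)\,.
\end{equation}
Since $\sum_i\pi^*_i=\sum_i\pi^*_ie^{x_i}=1$, for each $j$ we have
\[
\sum_i\pi^*_i\,\phi(x_i-x_j)=e^{-x_j}-1+x_j-\sum_i\pi^*_ix_i=\phi(-x_j)+\sum_i\pi^*_i\,\phi(x_i)\,.
\]
Lower each off-diagonal $Y_{ij}$ in (\ref{eqn:identity}) to $Y_{\min}$, and sum the last display over $j$. Because $m\pmin\le1$, we obtain
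\[
\ip{r}{x}\ge Y_{\min}\sum_i\big[\phi(-x_i)+m\pi^*_i\,\phi(x_i)\big]\ge m\pmin Y_{\min}\norm{x}^2\,.
\]
By Cauchy--Schwarz, $\norm{x}\le\norm{r}/(m\pmin Y_{\min})$.

Truncation and centering can only reduce this error. Indeed, $\tau\le\pi^*_i$ gives $|\bar\beta_i-\log\pi^*_i|\le|x_i|$, and $\beta-\beta^*$ is the orthogonal projection of $\bar\beta-\log\pi^*$ onto $\one^\perp$. Hence $\norm{\beta-\beta^*}\le\norm{x}$.
\end{proof}

\subsection{Bounding the residual}

\begin{lemma}\label{lem:residual}
Fix any assignment $A$ and any $t\ge0$. With probability at least $1-e^{-t}$ over the responses,
\[
\norm{r}\le\pmax\sqrt{mT_{\max}(m+2t)}\,.
\]
\end{lemma}

\begin{proof}
Put $s=\pmax\sqrt{mT_{\max}}$. If $s=0$, no user sees two items and $r=0$, so assume $s>0$. For fixed $v\in\R^m$, grouping the terms $(i,j)$ and $(j,i)$ in (\ref{eqn:residual}) gives
\[
\ip{r}{v}=\sum_l\sum_{i<j}A_{li}A_{lj}(v_j-v_i)Z_{lij},\qquad
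Z_{lij}=\pi^*_iX_{li}(1-X_{lj})-\pi^*_jX_{lj}(1-X_{li})\,.
\]
Each $Z_{lij}$ has mean zero, because by (\ref{eqn:rasch}) the quantity
\[
e^{\beta^*_i}\,\E[X_{li}(1-X_{lj})]=\frac{e^{\theta^*_l+\beta^*_i+\beta^*_j}}{(e^{\theta^*_l}+e^{\beta^*_i})(e^{\theta^*_l}+e^{\beta^*_j})}
\]
is symmetric in $i$ and $j$. Flipping either of the two responses in $Z_{lij}$ changes it by $\pm\pi^*_i$ or $\pm\pi^*_j$. Flipping $X_{li}$ therefore changes $\ip{r}{v}$ by at most
\[
c_{li}=\pmax\sum_{j:\,j\ne i}A_{li}A_{lj}|v_i-v_j|\,.
\]
This sum vanishes if $A_{li}=0$, and otherwise it has at most $k_l-1$ nonzero terms. By Cauchy--Schwarz and $\sum_{i,j}(v_i-v_j)^2\le2m\norm{v}^2$,
\[
\sum_{l,i}c_{li}^2\le(\pmax)^2\sum_{i\ne j}T_{ij}(v_i-v_j)^2\le2s^2\norm{v}^2\,.
\]
So (\ref{eqn:bd}) gives $\E\,e^{\ip{r}{v}}\le e^{s^2\norm{v}^2/4}$ for every $v$. Apply this with $v=g/s$, where $g\sim\mathcal N(0,I_m)$ is independent of the responses, and integrate over $g$:
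\[
\E\,e^{\norm{r}^2/(2s^2)}=\E\,e^{\ip{r}{g}/s}\le\E\,e^{\norm{g}^2/4}=2^{m/2}\,.
\]
By Markov's inequality, $\norm{r}^2>s^2(m+2t)$ has probability at most $2^{m/2}e^{-m/2-t}\le e^{-t}$.
\end{proof}

\subsection{Bounding the counts}

\begin{lemma}\label{lem:counts}
If $np^2\ge42\gamma^{-1}\log m$, then with probability at least $1-e^{-\gamma np^2/14}$,
\[
Y_{\min}\ge\tfrac12\gamma np^2\qquad\text{and}\qquad T_{\max}\le4np^2(1+mp)\,.
\]
\end{lemma}

\begin{proof}
Fix $i\ne j$. Both $Y_{ij}$ and $T_{ij}$ are sums of $n$ independent terms, one per user. The terms of $Y_{ij}$ are Bernoulli with mean at least $\gamma p^2$, so $\E\,2^{-Y_{ij}}\le(1-\gamma p^2/2)^n\le e^{-\gamma np^2/2}$. By Markov's inequality,
\[
\Prob\big(Y_{ij}<\tfrac12\gamma np^2\big)\le(2/e)^{\gamma np^2/2}\le e^{-\gamma np^2/7}\,.
\]
For $T_{ij}$, let $u=1/(1+mp)$. Given $A_{li}=A_{lj}=1$, the variable $k_l-2$ is binomial with parameters $m-2$ and $p$. Since $(1+u)(1+pu)^{m-2}\le e^{u(1+mp)}=e$,
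\[
\E\,(1+u)^{T_{ij}}=\big[1-p^2+p^2(1+u)(1+pu)^{m-2}\big]^n\le e^{(e-1)np^2}\,.
\]
As $(1+u)^{1/u}\ge2$ and $4\log2>e$, Markov's inequality gives
\[
\Prob\big(T_{ij}>4np^2/u\big)\le2^{-4np^2}e^{(e-1)np^2}\le e^{-np^2}\,.
\]
Over all pairs there are at most $2m^2\le m^3$ bad events, each of probability at most $e^{-\gamma np^2/7}$. The hypothesis says that $m^3\le e^{\gamma np^2/14}$, so a union bound finishes the proof.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:residual} conditionally on $A$. Its conclusion and that of Lemma \ref{lem:counts} hold together with probability at least $1-e^{-t}-e^{-\gamma np^2/14}$. On this event $Y_{\min}>0$, so $P$ is irreducible, and Lemma \ref{lem:det} gives
\begin{align*}
\norm{\beta-\beta^*}
&\le\frac{\pmax}{\pmin Y_{\min}}\sqrt{\frac{T_{\max}(m+2t)}{m}}
\le\frac{2e^{\kappa}}{\gamma np^2}\sqrt{\frac{4np^2(1+mp)(m+2t)}{m}}\\
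&=\frac{4e^{\kappa}}{\gamma}\sqrt{(m+2t)\Big(\frac1{np}+\frac1{mnp^2}\Big)}\,.\qedhere
\end{align*}
\end{proof}

\end{document}
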